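\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\mk}{\langle k\rangle}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Limits of low-rank reduction]{Limits of low-rank reduction in networks of spiking neurons made assortative by edge swapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Degree assortativity is commonly introduced into a network by swapping edges. Bl\"asche, Means and Laing analysed such networks of theta neurons by replacing their effective connectivity with a matrix of rank three. We determine how far this reduction can be taken when one type of assortativity is introduced into a large configuration-model network with a finely resolved degree distribution. If edges are swapped in rounds, the rank exactly doubles with each round. If they are swapped one pair at a time, the rank is infinite, and the best rank-$n$ approximation of the normalised connectivity has error at least $\rho^n/9$. Here $\rho$ is an explicit function of the amount of swapping, and the bound is sharp up to a polynomial factor. For both schemes, and smooth degree distributions on a bounded interval, the rank needed for a fixed accuracy grows like $(r_{\max}-r)^{-1/2}$ as the assortativity coefficient $r$ approaches its maximum, and we find the constant.
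\end{abstract}

\maketitle

\section{Introduction}

The neurons in a circuit differ widely in how many connections they make and receive. A tendency to connect according to these numbers, known as degree assortativity, can change the activity of the circuit. To study this effect one needs networks with prescribed assortativity, and a model small enough to analyse. The networks are usually made by picking pairs of edges and exchanging their endpoints when this moves the assortativity coefficient $r$ towards its target. The model can be made small by replacing the connectivity with a matrix of low rank. We ask how far these two steps are compatible.

Xulvi-Brunet and Sokolov~\cite{xs} studied edge swapping in undirected networks, and found the stationary degree correlations when greedy swaps compete with random ones. Schmeltzer et al.~\cite{sch} used edge swapping in networks of integrate-and-fire neurons. Bl\"asche, Means and Laing~\cite{bml} applied it to all four types of directed assortativity in networks of theta neurons. They reduced the adjacency matrix to an effective connectivity $E$ between degrees, observed numerically that its singular values fall quickly, and based their bifurcation analysis on a rank-3 truncation. Thibeault et al.~\cite{tad} related the error of reduced network dynamics to singular values in a general setting. Sadr and Gorji~\cite{sg} studied random greedy swaps as a method for optimal transport, and showed that in one dimension the joint distribution function obeys a Riccati equation. That equation is our starting point. We know of no earlier lower bound on the singular values of the connectivity which it describes.

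Two orders of swapping appear in~\cite{bml}: one pair at a time, in the main text, and in rounds which pair up all edges, in their Algorithm~1. Suppose that $tN_e/2$ pairs have been examined in a large configuration-model network with $N_e$ edges. Then $E$ is a rescaled discretisation of an operator $T_t$ which depends neither on the degree distribution nor on the type of assortativity. Our results are the following.
\begin{enumerate}
\item For swapping in rounds, $T_t$ has rank exactly $2^{\lceil t\rceil}$ (Theorem~\ref{thm:rounds}).
\item For swapping one pair at a time, the best rank-$n$ approximation of $T_t$ has error between $\rho^n/9$ and $\rho^n$ times a polynomial in $n$ and $t$. The rate $\rho(t)$ is given by elliptic integrals (Theorem~\ref{thm:seq}).
\item For both schemes, the rank needed for a fixed error $\eps\in(0,1)$ is asymptotic to $tx_\eps/\pi^2$ as $t\to\infty$, where $(x_\eps/\sinh x_\eps)^2=\eps$ (Theorem~\ref{thm:strong}).
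\end{enumerate}
The second result rests on a hidden variable. We show that the degrees at the two ends of an edge are conditionally independent given one real number, whose distribution is that of the logarithm of free multiplicative Brownian motion~\cite{bia}.

Section~\ref{sec:model} recalls the model. In Sec.~\ref{sec:assembly} we derive $T_t$ and the hidden variable. The theorems are proved in Sec.~\ref{sec:res} and discussed in Sec.~\ref{sec:disc}. Appendix~\ref{sec:app} contains the proofs of two lemmas.

\section{Model description and simplifications}
\label{sec:model}

In the reduced model of~\cite{bml}, neurons are grouped into classes by their degree $\bm k_j=(k_j^\inn,k_j^\out)$. The order parameter $z_j$ of class $j$ lies in the unit disc and satisfies
\begin{equation}\label{eq:model}
\begin{aligned}
\dot z_j&=-\frac{i(z_j-1)^2}{2}+\frac{(z_j+1)^2}{2}\left[-\Delta+i\eta_0+iJ_j\right],\\
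J_j&=\frac{K}{\mk}\sum_l E_{jl}H(z_l).
\end{aligned}
\end{equation}
Here $\eta_0$ and $\Delta$ are the centre and half-width of the distribution of input currents, $K$ is the coupling strength and $\mk$ is the mean degree. The synaptic output is $H(z)=1-\frac43\re z+\frac13\re z^2$ for the pulse shape used in~\cite{bml}. The entry $E_{jl}$ is the mean number of connections that a neuron of class $j$ receives from class $l$.

Let $P_j$ be the fraction of neurons in class $j$. We measure vectors by their root mean square over neurons, $\|g\|^2=\sum_jP_j|g_j|^2$. Singular values are numbered $s_0\ge s_1\ge\cdots$, so that $s_n$ is the least error, in operator norm, of an approximation of rank at most $n$.

A rank-$n$ approximation computes all currents from $n$ linear combinations of the outputs. Nonlinear collective variables do no better, by a standard argument~\cite{dhm}. Let $\Psi$ be any continuous map from states to $\mathbb R^n$, with $n$ less than the number of classes. For $g$ on a small sphere in the span of the first $n+1$ right singular vectors of $E$, let $\bm z(g)$ be the real state near $0$ with $H(z_j)=1+g_j$. The Borsuk--Ulam theorem gives a $g$ with $\Psi(\bm z(g))=\Psi(\bm z(-g))$. The outputs of these two states differ by $2g$, and their currents differ in norm by at least $|K|\mk^{-1}s_n(E)\|2g\|$. Thus $s_n(E)$ limits every description of the coupling by $n$ continuous real variables.

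\section{Network assembly}
\label{sec:assembly}

\subsection{Assortativity}

We fix finitely many classes, with degrees in $[k_{\min},k_{\max}]$ and $k_{\min}\ge1$, and let the number of neurons $N$ tend to infinity with limiting class fractions $P_j>0$. The initial network is drawn from the configuration model: the $N_e$ outgoing half-edges are matched to the $N_e$ incoming ones uniformly at random. Multiple edges and self-connections are allowed.

Fix a type $(\alpha,\beta)$, where $\alpha,\beta\in\{\inn,\out\}$. The coefficient $r$ is the Pearson correlation, over edges, of the sender's $\alpha$-degree and the receiver's $\beta$-degree. Exchanging the receivers of two edges increases $r$ exactly when the pair is \emph{discordant}, that is, when one edge has strictly larger sender degree and the other has strictly larger receiver degree. To \emph{examine} a pair is to make the exchange if it is discordant. The two schemes are as follows.
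\begin{itemize}
\item \emph{Sequential mixing.} Examine $\lfloor tN_e/2\rfloor$ pairs in turn, each chosen uniformly at random.
\item \emph{Mixing in rounds} (Algorithm~1 of~\cite{bml}). In one round, pair up the edges at random and examine every pair. Perform $\lfloor t\rfloor$ rounds, then examine a fraction $t-\lfloor t\rfloor$ of the pairs of one more round.
\end{itemize}
In either scheme $t$ is chosen to give the target value of $r$. Negative assortativity is obtained by reversing the order of the receivers' degrees, so it needs no separate treatment.

\subsection{A large network}

For $u,v\in[0,1]$ put $C_0(u,v)=uv$ and define $C_t(u,v)$ by
\begin{align}
\partial_tC_t&=(u-C_t)(v-C_t) &&\text{(sequential)},\label{eq:ric}\\
C_{n+p}&=C_n+p\,(u-C_n)(v-C_n) &&\text{(rounds)},\label{eq:euler}
\end{align}
where $n=0,1,2,\dots$ and $0<p\le1$. In both cases $uv\le C_t\le\min(u,v)$, and $C_t$ is symmetric and smooth on the closed square. Let $T_t$ be the operator on $L^2[0,1]$ with kernel $c_t=\partial_u\partial_vC_t$.

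The fractions of outgoing and incoming half-edges belonging to class $j$ are $w_j^\out=k_j^\out P_j/\mk$ and $w_j^\inn=k_j^\inn P_j/\mk$. Divide $[0,1]$ into consecutive intervals, one for each value of the $\alpha$-degree in increasing order, with length equal to the total $w^\out$-weight of that value. Let $I_l$ be the interval belonging to $k_l^\alpha$. Define $I_j'$ in the same way from the $\beta$-degree and $w^\inn$.

\begin{proposition}\label{prop:limit}
For either scheme and fixed $t$, as $N\to\infty$ the matrix $E$ converges in probability to
\begin{equation}\label{eq:E}
E^\infty_{jl}=\frac{k_j^\inn k_l^\out P_l}{\mk}\,\bar c_{jl},
\end{equation}
where $\bar c_{jl}$ is the average of $c_t$ over $I_l\times I_j'$.
\end{proposition}

\begin{proof}
The first step is the counting argument of~\cite{sg}. Fix a threshold for the sender's degree and one for the receiver's, and call a degree low if it does not exceed its threshold. Let $u$, $v$ and $Y$ be the fractions of edges with a low sender, a low receiver, and both. Only $Y$ changes during mixing, and initially $Y-uv\to0$ in probability. Examining a pair changes $Y$ exactly when one edge is (low, high) and the other is (high, low), and $Y$ then increases by $1/N_e$.

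In sequential mixing $Y$ is therefore a Markov chain which jumps with probability $2(u-Y)(v-Y)N_e/(N_e-1)$. Its martingale part has variance $O(t/N_e)$, so Doob's and Gronwall's inequalities give convergence to the solution of~\eqref{eq:ric}. Among $pN_e/2$ pairs of a random pairing, the number which change $Y$ has mean $pN_e(u-Y)(v-Y)+O(1)$ and variance $O(N_e)$. This gives~\eqref{eq:euler}. Taking differences in the thresholds, the fraction of edges with sender degree $k_l^\alpha$ and receiver degree $k_j^\beta$ tends to $|I_l||I_j'|\bar c_{jl}$.

The law of the network is unchanged by permuting outgoing half-edges of equal $\alpha$-degree and, independently, incoming half-edges of equal $\beta$-degree. By the law of large numbers for sampling without replacement, a proportion $(w_l^\out/|I_l|)(w_j^\inn/|I_j'|)$ of the edges just counted run from class $l$ to class $j$. Dividing their number, asymptotically $N\mk w_l^\out w_j^\inn\bar c_{jl}$, by $NP_j$ gives~\eqref{eq:E}.
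\end{proof}

Suppose that a neuron's in- and out-degrees are independent, as in~\cite{bml}. Then~\eqref{eq:E} shows that the other three assortativity coefficients tend to zero, so no corrective mixing is needed. Also,~\eqref{eq:E} then holds for the degree clusters of~\cite{bml}, with the intervals merged accordingly.

Let $\Pi$ and $\Pi'$ be the projections of $L^2[0,1]$ which average over the intervals $I_l$ and $I_j'$ respectively. In orthonormal coordinates $E^\infty$ has entries
\[
\sqrt{k_j^\inn}\,\Big(\sqrt{w_j^\inn}\;\bar c_{jl}\sqrt{w_l^\out}\Big)\sqrt{k_l^\out},
\]
and the matrix in brackets has the same nonzero singular values as $\Pi'T_t\Pi$. Hence
\begin{equation}\label{eq:compare}
k_{\min}\,s_n(\Pi'T_t\Pi)\le s_n(E^\infty)\le k_{\max}\,s_n(\Pi'T_t\Pi).
\end{equation}
We always have $s_n(\Pi'T_t\Pi)\le s_n(T_t)$. Since $T_t$ is compact, the difference tends to zero with the length of the longest interval. This is the limit we mean by a finely resolved degree distribution. In it, the singular values of $E^\infty/\mk$ and $T_t$ agree to within factors $k_{\min}/\mk$ and $k_{\max}/\mk$. For the distribution in~\cite{bml} these factors are about $0.69$ and $1.83$.

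\subsection{A hidden variable}

In this subsection mixing is sequential and $t>0$. Put
\begin{equation}\label{eq:psi}
\psi(u)=\log\frac{u}{1-u}+t\Big(u-\frac12\Big),\qquad
h=\sqrt{t+\frac{t^2}{4}},\qquad \ell=h+\arsinh h,
\end{equation}
and let $W:\mathbb R\to(0,1)$ be the inverse of $\psi$. Let $F(x)=1/(1+e^{-x})$ be the logistic function, let $f=F'$, and let $S$ be the strip $|\im x|<\pi$. The next two lemmas are proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:inv}
If $\phi$ is bounded and analytic in $S$, and $\phi^\flat(x)=\frac1{2\pi}\int_{-\pi}^{\pi}\phi(x+iy)\,dy$, then $f*\phi^\flat=\phi$ on $\mathbb R$.
\end{lemma}

\begin{lemma}\label{lem:m}
There is a probability density $m$, supported on $[-\ell,\ell]$, such that $W=F*m$. On this interval
\begin{equation}\label{eq:mlow}
m(\sigma)\ge\frac{1}{2\ell}\sqrt{\frac{1-\sigma^2/\ell^2}{5}} .
\end{equation}
\end{lemma}

If $\sigma$ has density $m$, then $W=F*m$ says that $e^\sigma$ has Voiculescu $S$-transform $w\mapsto e^{-t(w+1/2)}$. This is the free analogue of the log-normal law, whose support and density were found by Biane~\cite{bia}. Our proofs do not use free probability.

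By~\eqref{eq:ric}, the $t$-derivative of $\log[(u-C_t)/(v-C_t)]$ is $u-v$. Thus
\begin{equation}\label{eq:ratio}
\frac{u-C_t}{v-C_t}=\frac XY,\qquad X=e^{\psi(u)},\quad Y=e^{\psi(v)},
\end{equation}
and $C_t=(Xv-Yu)/(X-Y)$ for $u\ne v$. Lemma~\ref{lem:m} gives $u=\int X(X+e^\sigma)^{-1}m(\sigma)\,d\sigma$, and similarly for $v$. Since
\[
\frac{1}{X-Y}\left(\frac{XY}{Y+e^\sigma}-\frac{XY}{X+e^\sigma}\right)=\frac{X}{X+e^\sigma}\cdot\frac{Y}{Y+e^\sigma},
\]
we obtain
\begin{equation}\label{eq:hidden}
C_t(u,v)=\int_{-\ell}^{\ell}F(\psi(u)-\sigma)\,F(\psi(v)-\sigma)\,m(\sigma)\,d\sigma .
\end{equation}
So an edge can be sampled by drawing $\sigma$, adding independent logistic noise for each of its two ends, and applying $W$ to obtain the quantiles of the two degrees.

The substitution $u=W(x)$ identifies $L^2[0,1]$ with $L^2(W'dx)$. Differentiating~\eqref{eq:hidden} then gives
\begin{equation}\label{eq:L}
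T_t=L^*L,\qquad L:L^2(W'dx)\to L^2(m\,d\sigma),\qquad Lg=f*g .
\end{equation}
In particular $T_t$ is positive semidefinite and $s_n(T_t)=s_n(L)^2$.

\section{Results}
\label{sec:res}

Let $M$ be the smaller of the numbers of distinct $\alpha$-degrees and distinct $\beta$-degrees. Let $R_t(\eps)$ be the number of singular values of $T_t$ which exceed $\eps$. This is the least rank that gives error at most $\eps$.

\subsection{Mixing in rounds}

\begin{theorem}\label{thm:rounds}
For mixing in rounds, $T_t$ is positive semidefinite and has rank $2^{\lceil t\rceil}$. Its range consists of the polynomials of degree less than $2^{\lceil t\rceil}$. The rank of $E^\infty$ is at most $2^{\lceil t\rceil}$, with equality if $M\ge2^{\lceil t\rceil}$.
\end{theorem}

\begin{proof}
With $D_t=C_t-uv$, equation~\eqref{eq:euler} becomes
\begin{equation}\label{eq:schur}
D_{n+p}=(1-p)D_n+p\,\big[uv+D_n\big]\big[(1-u)(1-v)+D_n\big].
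\end{equation}
Say that a kernel \emph{fills} a space $V$ if it is a finite sum $\sum_ig_i(u)g_i(v)$ in which the $g_i$ span $V$. Such a kernel is positive semidefinite with range $V$. If two kernels fill $V$ and $V'$, their sum fills $V+V'$, and their product fills the span of the products $gg'$ with $g\in V$, $g'\in V'$.

Let $V_n$ consist of the polynomials of degree at most $2^n$ which vanish at $0$ and $1$. Then $D_0=0$ fills $V_0=\{0\}$. Suppose that $D_n$ fills $V_n$. The first bracket in~\eqref{eq:schur} fills the polynomials of degree at most $2^n$ vanishing at $0$, and the second fills those vanishing at $1$. Their product fills $V_{n+1}$, which contains $V_n$. So $D_{n+p}$ fills $V_{n+1}$ for $0<p\le1$.

It follows that $C_t$ fills the polynomials of degree at most $2^{\lceil t\rceil}$ vanishing at $0$, and $c_t$ fills the space of their derivatives. Finally, a polynomial with zero mean on $M$ disjoint intervals has at least $M$ zeros. Hence $\Pi$ and $\Pi'$ are injective on the range of $T_t$ when $M\ge2^{\lceil t\rceil}$, and~\eqref{eq:compare} gives the last statement.
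\end{proof}

During the first round $c_t=1+t(2u-1)(2v-1)$, which is the Farlie--Gumbel--Morgenstern density, with singular values $1$ and $t/3$. For illustration, take independent degrees with continuous density proportional to $k^{-3}$ on $[750,2000]$, the continuous form of the distribution in~\cite{bml}. Elementary integration shows that the first round ends with $|r|$ between $0.29$ and $0.32$, depending on the type, and that the second ends with $|r|<0.5$. So at the values $r=\pm0.2$ used in~\cite{bml} the limiting rank is exactly two, whereas at $r=\pm0.5$ it is at least eight.

\subsection{Sequential mixing}

Let $\mathsf K(\lambda)$ be the complete elliptic integral of the first kind with modulus $\lambda$. With $\ell$ as in~\eqref{eq:psi}, put
\begin{equation}\label{eq:rho}
\rho=\rho(t)=\exp\left(-2\pi\,\frac{\mathsf K(e^{-\ell})}{\mathsf K\big(\sqrt{1-e^{-2\ell}}\big)}\right).
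\end{equation}
For example, $\rho(1)\approx0.058$, $\rho(3)\approx0.15$ and $\rho(10)\approx0.36$.

\begin{theorem}\label{thm:seq}
For sequential mixing, all $t>0$ and all $n\ge0$,
\begin{equation}\label{eq:main}
\frac19\,\rho^n\le s_n(T_t)\le16(5t+11)(1+2n^2)^2\rho^n .
\end{equation}
In particular $R_t(\eps)\sim\log\eps/\log\rho$ as $\eps\to0$. For every $t>0$ the matrix $E^\infty$ has rank $M$.
\end{theorem}

We use three classical facts, transferred conformally to $S$. Let $G$ be the Green's function of $S$. A Blaschke product of degree $d$ is an analytic function $B$ on $S$ with $\log|B|=-\sum_{j=1}^dG(\cdot,\zeta_j)$ for some $\zeta_j\in S$.

\begin{enumerate}
\item[(a)] (Fisher and Micchelli~\cite{fm}; see also~\cite[Ch.~VIII]{pin}.) Let $\mu$ be a finite positive measure with compact support in $S$. The Kolmogorov $n$-width in $L^2(\mu)$ of the set of analytic functions on $S$ bounded by $1$ is the infimum of $\|B\|_{L^2(\mu)}$ over Blaschke products of degree at most $n$.

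\item[(b)] The Green equilibrium measure~\cite{st} of $[-\ell,\ell]$ in $S$ has probability density $\omega(\sigma)$ proportional to $(\cosh\ell-\cosh\sigma)^{-1/2}$, and
\[
\int_{-\ell}^\ell G(\sigma,\zeta)\,\omega(\sigma)\,d\sigma\le\tfrac12\log(1/\rho)\qquad(\zeta\in S).
\]
Indeed, $\re\int(\cosh\sigma-\cosh\ell)^{-1/2}d\sigma$ is harmonic in $S\setminus[-\ell,\ell]$ and is constant on the interval and on $\partial S$. This identifies $\omega$. It also shows that the maximum of the potential is $\pi$ times the ratio of the integrals of $|\cosh\sigma-\cosh\ell|^{-1/2}$ over $(\ell,\infty)$ and $(-\ell,\ell)$. The substitution $w=e^{\sigma/2}$ turns this ratio into the one in~\eqref{eq:rho}.

\item[(c)] (Zolotarev; see~\cite{akh} and~\cite[Cor.~3.2]{bt}, with $w=e^{\sigma/2}$.) There are $\sigma_1,\dots,\sigma_n\in[-\ell,\ell]$ such that $B(\sigma)=\prod_j\tanh\frac{\sigma-\sigma_j}{4}$ satisfies $|B|\le2\rho^{n/2}$ on $[-\ell,\ell]$.
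\end{enumerate}

\begin{proof}[Proof of the lower bound]
Let $\phi$ be analytic in $S$ with $|\phi|\le1$. Then $|\phi^\flat|\le1$, so $\phi^\flat$ lies in the unit ball of $L^2(W'dx)$, and $L\phi^\flat=\phi$ by Lemma~\ref{lem:inv}. The number $s_n(L)$ is the Kolmogorov $n$-width of the image of that unit ball. So~\eqref{eq:L} and (a) give
\[
s_n(T_t)\ge\inf_B\int|B|^2m\,d\sigma ,
\]
where $B$ has degree at most $n$. By Jensen's inequality and (b),
\begin{equation}\label{eq:jensen}
\int|B|^2m\,d\sigma\ge\exp\int\Big(2\log|B|+\log\frac m\omega\Big)\omega\,d\sigma
\ge\rho^n\exp\int\omega\log\frac m\omega\,d\sigma .
\end{equation}

It remains to bound the last factor uniformly in $t$. The power series of $\cosh$ shows that $(\cosh\ell-\cosh\sigma)/(\ell^2-\sigma^2)$ increases with $|\sigma|$. Hence $\omega(\sigma)\sqrt{\ell^2-\sigma^2}$ decreases with $|\sigma|$. Its value at $0$ is at most $1/2$, because $\omega(0)$ is the minimum of a probability density on $[-\ell,\ell]$. Together with~\eqref{eq:mlow} this gives
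\[
\frac{m}{\omega}\ge\frac{1-\sigma^2/\ell^2}{\sqrt5}.
\]
Both $\log(1-\sigma^2/\ell^2)$ and the ratio of $\omega$ to the arcsine density decrease with $|\sigma|$. Chebyshev's integral inequality therefore gives
\[
\int\omega\log\Big(1-\frac{\sigma^2}{\ell^2}\Big)d\sigma\ge\frac1\pi\int_0^\pi\log\sin^2\theta\,d\theta=-\log4 .
\]
The last factor in~\eqref{eq:jensen} is thus at least $1/(4\sqrt5)>1/9$.
\end{proof}

\begin{proof}[Proof of the upper bound]
Write $\|g\|_*^2=\int|g|^2/W'\,dx$. We first show that
\begin{equation}\label{eq:star}
\|f(\cdot-\sigma)\|_*^2\le5t+11\qquad(|\sigma|\le\ell).
\end{equation}
Since $|f'|\le f$ and $f(y)\le e^{-|y|}$, we have $f(x-\sigma')\ge f(x-\sigma)f(\sigma-\sigma')$. Integrating against $m(\sigma')$ gives $W'(x)\ge f(x-\sigma)W'(\sigma)$, so the left side of~\eqref{eq:star} is at most $1/W'(\sigma)$. Now take $u$ with $u/(1-u)=4(t+2)$. Then
\[
\psi(u)\ge\tfrac t2+\log(t+2)+\log4-\tfrac14>\tfrac t2+1+\log(t+2)\ge\ell,
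\]
and $\psi'(u)=t+1/(u(1-u))\le5t+11$. As $W'$ is even and decreases on $[0,\infty)$, this proves~\eqref{eq:star}.

Take $B$ from (c) and put $Z=2B/(1+B^2)$, so that $|Z|\le4\rho^{n/2}$ on $[-\ell,\ell]$. With $w=e^{\sigma/2}$ and $w_j=e^{\sigma_j/2}$ we have $B=\prod_j(w-w_j)/(w+w_j)$. Therefore $Z=p(e^\sigma)/q(e^\sigma)$, where $p$ and $q$ are the polynomials of degree $n$ defined by
\[
p(w^2)=2\prod_j(w^2-w_j^2),\qquad q(w^2)=\prod_j(w-w_j)^2+\prod_j(w+w_j)^2 .
\]
For real $x$ we have $B(x+i\pi)=e^{i\Theta(x)}$, where $\Theta(x)=\sum_j\theta(x-\sigma_j)$ and $\theta(y)=\arccos\tanh(y/2)$. Consequently $\cos\Theta(x)=1/Z(x+i\pi)=q(-e^x)/p(-e^x)$, and
\[
F(x-\sigma)\big[1-Z(\sigma)\cos\Theta(x)\big]
=\frac{e^x}{q(e^\sigma)p(-e^x)}\cdot\frac{q(e^\sigma)p(-e^x)-p(e^\sigma)q(-e^x)}{e^\sigma+e^x}.
\]
The last quotient is a polynomial of degree less than $n$ in $e^\sigma$. Differentiating in $x$, we see that $L$ differs from an operator of rank at most $n$ by the operator with kernel
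\[
Z(\sigma)\,\partial_x\big[F(x-\sigma)\cos\Theta(x)\big].
\]
Now $|\theta'|=\sqrt f$ and $\sin\theta=2\sqrt f$, so
\[
|\Theta'\sin\Theta|\le2\Big(\sum_j\sqrt{f(x-\sigma_j)}\Big)^2\le2n\sum_jf(x-\sigma_j).
\]
By~\eqref{eq:star}, for each $\sigma\in[-\ell,\ell]$ this kernel has $\|\cdot\|_*$-norm at most $4\rho^{n/2}(1+2n^2)\sqrt{5t+11}$. Since $m$ is a probability density, the same number bounds its Hilbert--Schmidt norm, and hence $s_n(L)$. Squaring gives~\eqref{eq:main}.
\end{proof}

\begin{proof}[Proof that $E^\infty$ has rank $M$]
Let $0<u_1<\dots<u_M\le1$ and $0<v_1<\dots<v_M\le1$. By~\eqref{eq:hidden} and the Andr\'eief identity, $\det[C_t(u_i,v_j)]$ is the integral of
\[
\det\big[F(\psi(u_i)-\sigma_j)\big]\,\det\big[F(\psi(v_i)-\sigma_j)\big]\prod_jm(\sigma_j)
\]
over $\sigma_1<\dots<\sigma_M$. Since $F(\psi(u)-\sigma)=1/(1+e^{-\psi(u)}e^\sigma)$, Cauchy's determinant formula shows that the two determinants are nonzero and have the same sign. So $\det[C_t(u_i,v_j)]>0$. The matrix of integrals of $c_t$ over the cells of the two partitions is obtained from the values of $C_t$ at their right endpoints by invertible differencing. It therefore has rank $M$, and so does $E^\infty$.
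\end{proof}

\subsection{Strong assortativity}

The two schemes have very different ranks, but at fixed accuracy they agree to leading order when $t$ is large. Put $\Lambda(x)=(x/\sinh x)^2$, and for $0<\eps<1$ let $x_\eps>0$ solve $\Lambda(x_\eps)=\eps$.

\begin{theorem}\label{thm:strong}
For either scheme and fixed $0<\eps<1$, we have $R_t(\eps)/t\to x_\eps/\pi^2$ as $t\to\infty$.
\end{theorem}

\begin{proof}
\emph{The kernel near the diagonal.} Put $\Gamma_t=\min(u,v)-C_t$ and $\kappa(x)=|x|/(e^{|x|}-1)$. Let $0<v<u<1$, and write $d=u-v$, $a_t=u-C_t$ and $b_t=v-C_t$. Then $\Gamma_t=d/(e^{\Phi_t}-1)$, where $\Phi_t=\log(a_t/b_t)$. For sequential mixing, $\Phi_t=\Phi_0+td$ by~\eqref{eq:ratio}. For rounds, $a_{n+p}=a_n(1-pb_n)$ and $b_{n+p}=b_n(1-pa_n)$, so
\[
\Phi_{n+p}=\Phi_n+\log\Big(1+\frac{pd}{1-pa_n}\Big).
\]
Also $b_{n+1}\le b_n(1-b_n)$, which gives $a_n\le\min\{a_0,\,d+1/(n+1)\}$. In both schemes it follows that $\Phi_t\ge td/2$, and that $\Phi_t\to x$ if $d=x/t$ with $x$ and $v$ fixed. The case $u<v$ is symmetric. Thus for $x\ne0$ and $0<v<1$,
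\begin{equation}\label{eq:local}
t\,\Gamma_t(v+x/t,v)\to\kappa(x),\qquad 0\le t\,\Gamma_t(v+x/t,v)\le2\kappa(x/2).
\end{equation}
Let $\tilde\Gamma_t(u,v)=t^{-1}\sum_{j\in\mathbb Z}\kappa(t(u-v+j))$. The sum of the terms with $j\ne0$ has squared $L^2$ norm $O(t^{-4})$ on the unit square. Hence~\eqref{eq:local} and dominated convergence give
\begin{equation}\label{eq:hs}
\iint|\Gamma_t-\tilde\Gamma_t|^2\,du\,dv=o(t^{-3}).
\end{equation}

\emph{Lower bound.} Since $\Gamma_t$ vanishes on the boundary of the square, integration by parts gives, for smooth $g$,
\[
\|g\|^2-\langle T_tg,g\rangle=\iint\Gamma_t(u,v)\,g'(u)\overline{g'(v)}\,du\,dv .
\]
The kernel $\tilde\Gamma_t$ is diagonal in the basis $e^{2\pi iju}$, with eigenvalues $t^{-2}\hat\kappa(2\pi j/t)$, where
\[
\hat\kappa(\xi)=\int\kappa(x)e^{-i\xi x}dx=\frac{1-\Lambda(\pi\xi)}{\xi^2}.
\]
Fix $0<x_0<x_\eps$ and compress $T_t$ to the span of the basis functions with $|j|\le x_0t/(2\pi^2)$. On this space differentiation has norm $O(t)$. By~\eqref{eq:hs}, the compression is the diagonal matrix with entries $\Lambda(2\pi^2j/t)\ge\Lambda(x_0)$, plus a Hermitian matrix of squared Frobenius norm $o(t)$. Only $o(t)$ eigenvalues of the latter can have modulus at least $\Lambda(x_0)-\eps$. The min--max principle gives $R_t(\eps)\ge x_0t/\pi^2-o(t)$, and so
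\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}R_t(\eps)/t\ge x_\eps/\pi^2 .
\end{equation}

\emph{The trace.} Put $u=w+d/2$ and $v=w-d/2$, and expand $w-C_t=y_0(w)+y_2(w)d^2+O(d^4)$. Initially $y_0=w(1-w)$ and $y_2=1/4$. For sequential mixing
\[
\partial_ty_0=-y_0^2,\qquad\partial_ty_2=\tfrac14-2y_0y_2,
\]
and for rounds $y_0$ and $y_2$ follow Euler steps of these equations. In both cases $0\le y_0\le1/4$ and $0\le y_2\le(1+t)/4$, and $ty_0\to1$ for $0<w<1$. The difference $y_2-t/12$ changes at the rate $-2y_0(y_2-t/12)+(1-ty_0)/6$, so it is $o(t)$.

Now $c_t(w,w)=-\frac14\partial_w^2y_0+2y_2$, and $\partial_wy_0$ remains equal to $1$ at $w=0$ and to $-1$ at $w=1$. The operator $T_t$ is positive semidefinite, by~\eqref{eq:L} or Theorem~\ref{thm:rounds}. Mercer's theorem and dominated convergence give
\[
\int_0^\infty R_t(\eps)\,d\eps=\tr T_t=\frac12+2\int_0^1y_2\,dw\sim\frac t6 .
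\]

\emph{Upper bound.} We also have $\pi^{-2}\int_0^1x_\eps\,d\eps=\pi^{-2}\int_0^\infty\Lambda\,dx=1/6$. So the lower bound~\eqref{eq:liminf} accounts for the whole trace. Precisely, the positive part of $x_\eps/\pi^2-R_t(\eps)/t$ tends to zero in $L^1(0,1)$ by dominated convergence, and comparing integrals shows that the negative part does too. Monotone functions which converge in $L^1$ to a continuous limit converge at every interior point.
\end{proof}

To express this in terms of $r$, consider a continuous degree distribution. Let $Q$ and $\tilde Q$ be the quantile functions, over edges, of the sender's $\alpha$-degree and the receiver's $\beta$-degree, each divided by its standard deviation. Suppose that they have continuous positive derivatives on $[0,1]$, as they do for the truncated power law above. Hoeffding's covariance formula and~\eqref{eq:local} give
\[
r_{\max}-r=\iint\Gamma_t(u,v)\,Q'(u)\tilde Q'(v)\,du\,dv\sim\frac{\pi^2A}{3t^2},\qquad A=\int_0^1Q'\tilde Q'\,du,
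\]
where $r_{\max}$ is the coefficient of the fully sorted network and we have used $\int\kappa=\pi^2/3$. For both schemes the rank needed for error $\eps$ therefore satisfies
\begin{equation}\label{eq:final}
R\sim\frac{x_\eps}{\pi}\sqrt{\frac{A}{3\,(r_{\max}-r)}}\qquad\text{as }r\to r_{\max}.
\end{equation}

\section{Discussion}
\label{sec:disc}

We have determined how well the effective connectivity produced by greedy edge swapping can be approximated at low rank, in the limit of a large network with finely resolved degrees. The answer depends on the order of the swaps. With Algorithm~1 of~\cite{bml} and weak assortativity, their rank-3 approximation can be improved to an exact formula of rank two. With sequential mixing no rank below $M$ is exact at any $r\ne0$, and the error cannot decay faster than $\rho^n$. Near maximal assortativity no fixed rank is accurate for either scheme, by~\eqref{eq:final}.

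The closest work is~\cite{bml} and~\cite{sg}. In~\cite{bml} the low rank is explained by noting that $E$ has rank one at $r=0$ and viewing assortativity as a perturbation. Equation~\eqref{eq:ric} and the argument leading to it are in~\cite{sg}. To our knowledge the representation~\eqref{eq:hidden} and the three theorems are new. The use of Zolotarev's functions for upper bounds on singular values follows Beckermann and Townsend~\cite{bt}. Up to diagonal factors $C_t$ is a L\"owner kernel, but their bound for L\"owner matrices needs separated sets of nodes, whereas here the two sets coincide. The compact support of the hidden variable supplies the separation, and also gives the matching lower bound.

Our results have three limitations. First, they concern the coupling in~\eqref{eq:model} over all states. A particular branch of solutions may be insensitive to the discarded modes, and we do not claim that the bifurcation diagrams in~\cite{bml} are inaccurate. Second, we let $N\to\infty$ with the degrees fixed. The networks in~\cite{bml} are finite and fairly dense, and their multiple edges are removed afterwards, so their singular values need not equal the limiting ones. Third, the two sides of~\eqref{eq:main} differ by a polynomial factor, and we have not found the exact prefactor of $\rho^n$.

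\appendix
\section{Proofs of the lemmas}
\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:inv}}

The function $f$ is analytic in $S$ and decays exponentially. For $|y|<\pi$, shifting the contour gives
\[
\int f(x-\sigma)\phi(x+iy)\,dx=\int f(x-\sigma-iy)\phi(x)\,dx .
\]
Integrate this over $|y|<\gamma$, where $\gamma<\pi$, and divide by $2\pi$. The left side tends to $(f*\phi^\flat)(\sigma)$ as $\gamma\to\pi$. The right side is the convolution of $\phi$ with
\[
\frac1\pi\im F(x+i\gamma)=\frac{\sin\gamma}{2\pi(\cosh x+\cos\gamma)} .
\]
This kernel is positive, has mass $\gamma/\pi$, and concentrates at $0$ as $\gamma\to\pi$. So the right side tends to $\phi(\sigma)$.\qed

\subsection{Proof of Lemma~\ref{lem:m}}

Extend $\psi$ to the upper half-plane, with $0<\arg\frac u{1-u}<\pi$. We have
\[
\psi'(u)=\frac{t(u-u_-)(u-u_+)}{u(u-1)},\qquad u_\pm=\frac12\pm\frac ht,\qquad\psi(u_\pm)=\pm\ell+i\pi .
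\]
As $u$ traverses the real axis, $\psi(u)$ traverses both sides of the ray $(-\infty,-\ell]+i\pi$, then the real axis, then both sides of the ray $[\ell,\infty)+i\pi$. Thus $\psi$ is the Schwarz--Christoffel map onto the upper half-plane with these two rays removed.

By reflection, $W$ extends to a bounded analytic function on $S$, continuous up to the boundary, which tends to $0$ and $1$ at the left and right ends of $S$. Put $m(\sigma)=\pi^{-1}\im W(\sigma+i\pi)$. This is positive for $|\sigma|<\ell$ and zero otherwise. Cauchy's theorem on a rectangle gives $W^\flat(x_2)-W^\flat(x_1)=\int_{x_1}^{x_2}m\,d\sigma$. So $m$ is a probability density with distribution function $W^\flat$, and Lemma~\ref{lem:inv} gives $W=f*W^\flat=F*m$.

To prove~\eqref{eq:mlow}, let $|\sigma|<\ell$ and write $u=W(\sigma+i\pi)=\frac12+(a+ib)/t$, so that $b=\pi t\,m(\sigma)$. The equation $\psi(u)=\sigma+i\pi$ reads
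\[
\log\frac u{1-u}=\xi+i(\pi-b),\qquad\xi=\sigma-a .
\]
In particular $0<b<\pi$. The argument of $u/(1-u)$ equals that of $u(1-\bar u)=\frac14-(a^2+b^2)/t^2+ib/t$. Also $2u-1=(\sinh\xi+i\sin b)/(\cosh\xi-\cos b)$. These two facts give
\begin{equation}\label{eq:ab}
a^2=\frac{t^2}{4}+t\,b\cot b-b^2,\qquad\sinh\xi=a\,\frac{\sin b}{b}.
\end{equation}

All nonconstant Taylor coefficients of $b\cot b$, as a series in $b^2$, are negative. So the first right side in~\eqref{eq:ab} is a decreasing concave function of $b^2$. It equals $h^2$ at $b=0$ and vanishes at some $b_0<\pi$, and necessarily $b\le b_0$. Thus $m\le b_0/(\pi t)$, and since $m$ has mass one, $b_0/(\pi t)\ge1/(2\ell)$.

Put $\tau=b^2/b_0^2$. Concavity gives $|a|\ge h\sqrt{1-\tau}$, and Euler's product gives
\[
\frac{\sin b}b\ge\prod_{j\ge1}\Big(1-\frac\tau{j^2}\Big)\ge\prod_{j\ge1}(1-\tau)^{1/j^2}\ge(1-\tau)^2 .
\]
By~\eqref{eq:ab} and the concavity of $\arsinh$ on $[0,\infty)$, we get $|\xi|\ge(1-\tau)^{5/2}\arsinh h$. Since $\xi$ and $a$ have the same sign, $|\sigma|=|a|+|\xi|\ge\ell(1-\tau)^{5/2}$. Hence $\sigma^2/\ell^2\ge1-5\tau$. Finally $m(\sigma)=b_0\sqrt\tau/(\pi t)\ge\sqrt\tau/(2\ell)$, which gives~\eqref{eq:mlow}.\qed

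\begin{thebibliography}{99}

\bibitem{akh} N.~I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.

\bibitem{bt} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017. arXiv:1609.09494.

\bibitem{bia} P.~Biane. Segal--Bargmann transform, functional calculus on matrix spaces and the theory of semi-circular and circular systems. \emph{J. Funct. Anal.}, 144:232--286, 1997.

\bibitem{bml} C.~Bl\"asche, S.~Means and C.~R. Laing. Degree assortativity in networks of spiking neurons. arXiv:2004.00206, 2020.

\bibitem{dhm} R.~A. DeVore, R.~Howard and C.~A. Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63:469--478, 1989.

\bibitem{fm} S.~D. Fisher and C.~A. Micchelli. The $n$-width of sets of analytic functions. \emph{Duke Math. J.}, 47:789--801, 1980.

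\bibitem{pin} A.~Pinkus. \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{sg} M.~Sadr and H.~Gorji. Collision-based optimal transport: Boltzmann dynamics and matrix-free coupling. arXiv:2412.16385.

\bibitem{st} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{sch} C.~Schmeltzer, A.~H. Kihara, I.~M. Sokolov and S.~R\"udiger. Degree correlations optimize neuronal network sensitivity to sub-threshold stimuli. \emph{PLoS ONE}, 10:e0121794, 2015.

\bibitem{tad} V.~Thibeault, A.~Allard and P.~Desrosiers. The low-rank hypothesis of complex systems. \emph{Nature Physics}, 20:294--302, 2024.

\bibitem{xs} R.~Xulvi-Brunet and I.~M. Sokolov. Construction and properties of assortative random networks. arXiv:cond-mat/0405095, 2004.

\end{thebibliography}
\end{document}
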